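# The Least Noise Needed to Release a Function Privately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function computed from a database can be made differentially private by adding a Gaussian process, scaled to the sensitivity of the function in the associated reproducing kernel Hilbert space. Hall, Rinaldo and Wasserman proved this and asked how much noise is necessary. We show that their process is the smallest possible in distribution, up to a universal constant. If any process can take its place in their theorem, then in every seminorm that process is stochastically larger than a fixed multiple of the Gaussian one. The kernel and the domain are arbitrary. A corresponding bound holds for all algorithms that satisfy concentrated differential privacy. As examples we treat uniform error, continuous releases and Sobolev spaces.

## 1 Introduction

Consider a curator who holds a database $D$ and wishes to publish a function $f_D:T\to\mathbb R$, such as a mean curve or a classifier. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $K$, and suppose that changing one record moves $f_D$ by at most $\Delta$ in the norm of $\mathcal H$. The main theorem of Hall, Rinaldo and Wasserman [14, Corollary 3.5] says that
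$$
\tilde f_D=f_D+\frac{c(\beta)\Delta}{\alpha}\,G,\qquad c(\beta)=\sqrt{2\log(2/\beta)}, \tag{1}
$$
is $(\alpha,\beta)$-differentially private for all $0<\alpha\le1$ and $0<\beta<1$. Here $G$ is the centered Gaussian process with covariance $K$.

Many processes other than $G$ have this property, and we call them *valid*. It is natural to hope that one of them is much smaller than $G$, or has smoother paths. The question of how little noise suffices is left open in [14]. We prove that, for a universal constant $c_0>0$,
$$
P\big(N(G)\le t\big)\ \le\ \sup_{Z\text{ valid}}P\big(N(Z)\le t\big)\ \le\ P\big(c_0N(G)\le t\big) \tag{2}
$$
for every kernel, every seminorm $N$ (in the sense of Section 3.1) and every $t\ge0$. The left inequality is the theorem of [14], and the right one is new. It shows that a single process is optimal, up to scale, for all norms, all moments and all confidence levels at once. We also prove a version for algorithms that need not add noise at all, under concentrated differential privacy.

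Noise for function valued summaries has been studied further in [17, 20, 23]. Those papers extend (1) to Banach spaces and analyze elliptical and Laplace processes. Their impossibility results concern these particular families.

There is a large literature on lower bounds for vectors; see, for example, [5, 7, 11, 15, 21]. Gaussian noise is asymptotically optimal for squared Euclidean error in the settings of [10, 28]. The result closest to ours in scope is due to Nikolov and Tang [22]. They show that Gaussian noise is optimal among unbiased mechanisms for the $\ell_p$ error on $\mathbb R^d$, $p\ge2$, with a loss of $\sqrt{\min(p,\log 2d)}$ even under concentrated privacy. They allow general sensitivity sets, whereas we treat the RKHS ball. For the uniform norm of a function, however, their loss grows without bound as evaluation points are added. Sharp bounds in the uniform norm were recently obtained for the particular problem of continual counting [3, 16].

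The result closest to ours in form is due to Awan and Ramasethu [2], who prove stochastic dominance, with sharp constants, for real valued noise. We know of no earlier comparison of this kind that is uniform in the dimension.

Our bounds concern guarantees that hold for all $\beta$ together, as (1) does. Some such hypothesis is needed. For one fixed pair $(\alpha,\beta)$ there is private noise with bounded support [9, 13], and for such noise the right side of (2) fails.

*Outline.* Section 2 recalls the notions of privacy that we use and proves the comparison for vectors. Section 3 carries it over to functions and then to arbitrary algorithms. Section 4 contains examples. One smoothing lemma is proved in the appendix.

## 2 Differential Privacy

Two databases are adjacent, written $D\sim D'$, if one is obtained from the other by replacing one record. A release is $(\alpha,\beta)$-differentially private if
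$$
P(\tilde f_D\in E)\le e^\alpha P(\tilde f_{D'}\in E)+\beta
$$
for all $D\sim D'$ and all measurable $E$.

For $\lambda>1$ put $I_\lambda(P,Q)=\int(dP/dQ)^\lambda\,dQ$, with the value $\infty$ unless $P\ll Q$. Let $\mathsf R(P,Q)$ be the least $\rho\in[0,\infty]$ such that
$$
\max\{I_\lambda(P,Q),\,I_\lambda(Q,P)\}\le e^{\lambda(\lambda-1)\rho}\quad\text{for all }\lambda>1 .
$$
For random elements, $\mathsf R(X,Y)$ refers to their laws.

**Definition 2.1** (Bun and Steinke [7]). A release satisfies *$\rho$-zero-concentrated differential privacy* ($\rho$-zCDP) if $\mathsf R(\tilde f_D,\tilde f_{D'})\le\rho$ for all $D\sim D'$.

Throughout, $\xi$ and $\xi'$ are standard Gaussian vectors, independent of each other and of the noise. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The following properties are standard [7, 26].

- **(R1)** $\mathsf R$ does not increase when the same measurable map is applied to both arguments. It is subadditive for product measures.
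- **(R2)** If $\mathsf R(X_{i-1},X_i)\le\rho$ for $i=1,\dots,k$, then $\mathsf R(X_0,X_k)\le k^2\rho$.
- **(R3)** $\mathsf R(\xi,\xi+h)=|h|^2/2$.
- **(R4)** $I_\lambda$ is jointly convex and homogeneous of degree one on pairs of finite measures. It is jointly lower semicontinuous under weak convergence of probability measures on a Polish space.

Hölder's inequality with $\lambda=1+1/\epsilon$ gives the probability preservation bound of [19]. For measurable $u$ with values in $[0,1]$ and any $\epsilon>0$,
$$
-\log\mathbb Eu(Y)\le(1+\epsilon)\big(-\log\mathbb Eu(X)\big)+(1+1/\epsilon)\,\mathsf R(X,Y). \tag{3}
$$

### 2.1 Inequalities for Gaussian Vectors

Write $X\preceq Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for every convex $F:\mathbb R^d\to\mathbb R$. We use five known results. In the first three, $A=-A$ is a closed convex subset of $\mathbb R^d$.

- **(G1)** (Anderson [1]) $P(x+\xi\in A)\le P(\xi\in A)$ for all $x$.
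- **(G2)** (Cordero-Erausquin, Fradelizi and Maurey [8]) The function $t\mapsto P(\xi\in e^tA)$ is log-concave on $\mathbb R$.
- **(G3)** (Borell [6]) $P(\xi\in A)\,P(\xi\notin3A)\le P(\xi\notin A)^2$.
- **(G4)** (Maurey [18]) If $U,V$ are measurable and $U(x)\le V(y)+|x-y|^2/4$ for all $x,y$, then $\mathbb Ee^{U(\xi)}\,\mathbb Ee^{-V(\xi)}\le1$.
- **(G5)** (van Handel [27, Theorem 1.1]) If $\mathbb EX=0$ and $P(|\langle X,\theta\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $\theta$ and all $x\ge0$, then $X\preceq C\xi$, where $C$ is universal.

The last result strengthens Talagrand's comparison theorem [25] by a tensorization argument of J. Liu. Another proof is in [24].

### 2.2 Private Noise for Finite Dimensional Vectors

The *score* of a random vector $Y$ with positive differentiable density $g$ is $S=-\nabla\log g(Y)$. The Cramér–Rao inequality turns an upper bound on the variance of $S$ into a lower bound on the variance of $Y$. We use the same integration by parts to bound distances from a convex set. Put
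$$
\kappa(Y,A)=-\log\mathbb E\exp\{-\tfrac12\operatorname{dist}(Y,A)^2\}.
$$
By a *body* we mean a compact convex set $A=-A$ with nonempty interior.

**Lemma 2.2.** *Let $Y$ be the sum of a random vector and an independent nondegenerate Gaussian vector. If the score of $Y$ satisfies $S\preceq\xi$, then for every body $A$,*
$$
\tfrac12\,\mathbb E\operatorname{dist}(\xi/4,A)^2\le400\,\kappa(Y,A).
$$

*Proof.* Let $V=\frac12\operatorname{dist}(\cdot,A)^2$ and $\kappa=\kappa(Y,A)$. The function $V$ is even and convex, its gradient is 1-Lipschitz, and $|\nabla V|^2=2V$.

Take $\xi$ independent of $Y$, and define a probability measure by $dQ=e^{\kappa-V(Y)}dP$. Under $Q$ the vector $Y$ has density $e^{\kappa-V}g$ and score $\tilde S=S+\nabla V(Y)$. This density and its gradient have Gaussian decay, because $g$ and $\nabla g$ are bounded. This justifies the differentiations and integrations by parts below. Relative entropy is nonnegative, so $\mathbb E_QV(Y)\le\kappa$.

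Fix $0<s\le1/4$. Since $x\mapsto\operatorname{dist}(sx,A)$ is 1-Lipschitz, we have $V(sx)/3\le V(sy)+|x-y|^2/4$. Jensen's inequality, the bound $dQ/dP\le e^\kappa$, the hypothesis and (G4) give
$$
\tfrac13\mathbb E_QV(sS)\le\kappa+\log\mathbb Ee^{V(sS)/3}\le\kappa+\log\mathbb Ee^{V(s\xi)/3}\le\kappa+\mathbb EV(s\xi).
$$
Using $V(x+y)\le2V(x)+|y|^2$, we get
$$
\mathbb E_QV(s\tilde S)\le2\,\mathbb E_QV(sS)+2s^2\,\mathbb E_QV(Y)\le7\kappa+6\,\mathbb EV(s\xi). \tag{4}
$$

For $l>0$ let $X=lY+s\xi$ and $F(l,s)=\mathbb E_QV(X)$. The function $y\mapsto\mathbb EV(y+s\xi)$ is even and convex, so
$$
\mathbb EV(s\xi)\le F(l,s). \tag{5}
$$
Integrating by parts in $\xi$, and separately in $Y$, gives
$$
\partial_sF=s\,\mathbb E_Q\operatorname{div}\nabla V(X)\ge0,\qquad
\mathbb E_Q\langle\tilde S,\nabla V(X)\rangle=l\,\mathbb E_Q\operatorname{div}\nabla V(X).
$$
Hence, by convexity of $V$ and then (4) and (5),
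$$
\begin{aligned}
l\,\partial_sF=\mathbb E_Q\langle s\tilde S,\nabla V(X)\rangle
&\le\mathbb E_Q\big[V(s\tilde S)-V(X)+\langle X,\nabla V(X)\rangle\big]\\
&\le7\kappa+5F+l\,\partial_lF+s\,\partial_sF .
\end{aligned}
$$
Set $l=1-2s$, so that $l\ge1/2$ and $l-s\ge l/2$. Since $\partial_sF\ge0$, it follows that
$$
\frac{d}{ds}F(1-2s,s)=\partial_sF-2\partial_lF\le28\kappa+20F.
$$
As $F(1,0)\le\kappa$, Gronwall's inequality gives $F(1/2,1/4)\le2.4e^5\kappa\le400\kappa$. Now apply (5). ∎

Private noise need not have a score, since its density may be discontinuous. The next lemma supplies one. Its proof is in the appendix.

**Lemma 2.3.** *For all $b,\eta>0$ there is an integer $m=m(b,\eta)$ with the following property in every dimension. Suppose that $\mathsf R(Z,Z+h)\le b$ whenever $|h|\le1$, and let $Z_1,\dots,Z_m$ be independent copies of $Z$. Then the score of $Y=Z_1+\dots+Z_m+\xi$ satisfies $S\preceq\eta\xi$.*

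Because $\eta$ can be taken small, the Gaussian term used for smoothing can be removed again.

**Lemma 2.4.** *Suppose that $\mathsf R(Z,Z+h)\le b$ whenever $|h|\le1$. There are $m$ and $C_1$, depending only on $b$, such that for every body $A$,*
$$
\mathbb E\operatorname{dist}(\xi,mA)^2\le C_1\,\kappa(Z,A).
$$

*Proof.* Take $m$ and $Y$ from Lemma 2.3 with $\eta=1/160$. Let $\delta=\mathbb E\operatorname{dist}(\xi,mA)^2$ and $A'=2m\eta A$. By convexity of $A$,
$$
\operatorname{dist}(\eta Y,A')\le\eta\sum_{i=1}^m\operatorname{dist}(Z_i,A)+\eta\operatorname{dist}(\xi,mA),
$$
and therefore
$$
\tfrac12\operatorname{dist}(\eta Y,A')^2\le m\sum_{i=1}^m\tfrac12\operatorname{dist}(Z_i,A)^2+\eta^2\operatorname{dist}(\xi,mA)^2.
$$
Independence and Jensen's inequality give $\kappa(\eta Y,A')\le m^2\kappa(Z,A)+\eta^2\delta$.

The score of $\eta Y$ is $S/\eta\preceq\xi$, and $4A'\subset mA$. Lemma 2.2 thus yields
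$$
\frac{\delta}{32}\le\tfrac12\mathbb E\operatorname{dist}(\xi/4,A')^2\le400m^2\kappa(Z,A)+\frac{\delta}{64}.
$$
The claim follows with $C_1=25600m^2$. ∎

We also need to trade an additive error in a log probability for a change of scale. The use of (G2) for small ball estimates goes back to Latała and Oleszkiewicz [29].

**Lemma 2.5.** *Let $A$ be a body and $\phi(s)=-\log P(s\xi\in A)$. If $k\ge0$ and $\phi(s)\le k+C\min(k,1)$, then $\phi(3^{-i}s)\le k$ for every integer $i\ge10C$.*

*Proof.* The function $\phi$ is continuous and nondecreasing, and $\phi(0+)=0$. By (G2) it is a convex function of $\log s$.

If $x=\phi(3s)\le1/5$, then (G3) gives $0.9\,\phi(s)\le1-e^{-\phi(s)}\le x^2e^x$, so $\phi(s)\le x/2$. If $\phi(3s)>1/5$, choose $s_*<s$ with $\phi(3s_*)=1/5$. Convexity and the first case give
$$
\phi(3s)-\phi(s)\ge\phi(3s_*)-\phi(s_*)\ge1/10.
$$
Thus $\phi(3s)\ge\phi(s)+\min(\phi(s),1/10)$ for every $s$. If $\phi(3^{-i}s)>k$, iteration gives $\phi(s)>k+i\min(k,1/10)$, contrary to the hypothesis. ∎

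We can now prove the comparison for vectors. Its hypothesis is broad enough to cover both of the privacy notions in Section 3.

**Proposition 2.6.** *For every $L\ge1$ there is $c_L>0$ with the following property. Let $M$ be a positive semidefinite $d\times d$ matrix, let $0\le r\le1$, and let $Z$ be a random vector such that*
$$
\mathsf R(Z,Z+M^{1/2}h)\le L\,(r+|h|+|h|^2)\quad\text{for all }h\in\mathbb R^d. \tag{6}
$$
*Then every closed convex set $A=-A$ that contains $rM^{1/2}B$ satisfies*
$$
P(Z\in A)\le P(c_LM^{1/2}\xi\in A).
$$

*Proof.* Assume first that $M=I$, that $r>0$ and that $A$ is a body. Let $k=-\log P(Z\in A)$, which we may assume finite, and let $\phi$ be as in Lemma 2.5. By that lemma it suffices to find $s,C>0$, depending only on $L$, with
$$
\phi(s)\le k+C\min(k,1). \tag{7}
$$
Take $m$ and $C_1$ from Lemma 2.4 with $b=3L$. Let $W$ be $\xi'$ minus its nearest point in $3mA$. Then
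$$
\xi'-W\in3mA,\qquad \delta:=\mathbb E|W|^2\le C_1\kappa(Z,3A)\le C_1k. \tag{8}
$$

*The case $\delta\le1/10$.* Here $3mA\supset B$. Otherwise $3mA$ would lie in a slab $\{|\langle x,\theta\rangle|\le1\}$ with $|\theta|=1$, and then $\delta\ge\mathbb E(|\xi_1|-1)_+^2>0.15$. Hence
$$
P(\xi'\notin6mA)\le P(|W|>1)\le\delta.
$$
This gives $\phi(1/(6m))\le2\delta\le\min(2C_1k,1)$, which proves (7).

*The case $\delta>1/10$.* We add Gaussian noise to $Z$ in stages of increasing size, and use privacy to control the effect of each stage. The scheme is in the spirit of the chaining argument of Garsia, Rodemich and Rumsey [12]. For $j\ge0$ put
$$
s_j=\frac{2^{-j/2}}{8m},\qquad A_j=(2+8ms_j)A\subset3A,
$$
$$
\psi_j=-\log P(Z+s_j\xi\in A_j),\qquad\phi_j=-\log P(s_j\xi\in A_j),\qquad u_j(z)=\frac{P(z+s_j\xi\in A_j)}{P(s_j\xi\in A_j)}.
$$
If $p$ is the point of $A_j$ nearest to $z$, then $|y-z|^2\ge|y-p|^2+|z-p|^2$ for all $y\in A_j$. Insert this in the Gaussian density and apply (G1) at $p$. The result is
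$$
u_j(z)\le e^{-|z-p|^2/(2s_j^2)}\le e^{-\operatorname{dist}(z,3A)^2/2}.
$$
So $u_j$ takes values in $[0,1]$, and by (8),
$$
\psi_j-\phi_j=-\log\mathbb Eu_j(Z)\ge\delta/C_1. \tag{9}
$$

Let $J$ be the least $j\ge0$ with $s_j\sqrt{2\delta}\le r$. By Markov's inequality, $s_JW\in rB\subset A$ with probability at least $1/2$. On that event $s_J\xi'\in(1+3ms_J)A$. Therefore
$$
\psi_J\le k+\log2. \tag{10}
$$

Now let $1\le j\le J$. The vector $s_{j-1}\xi$ has the law of $s_j\xi+s_j\xi'$. Moreover $A_j+3ms_jA\subset A_{j-1}$, because $8(\sqrt2-1)>3$. So $Z+s_jW+s_j\xi\in A_j$ implies $Z+s_j\xi'+s_j\xi\in A_{j-1}$, and
$$
\psi_{j-1}\le\phi_j-\log\mathbb Eu_j(Z+s_jW). \tag{11}
$$
The minimality of $J$ gives $r<2s_j\sqrt\delta$. Together with $\delta>1/10$ and (9), this yields
$$
\mathbb E\big(r+|s_jW|+|s_jW|^2\big)\le3s_j\sqrt\delta+s_j\delta\le11s_j\delta\le11C_1s_j(\psi_j-\phi_j).
$$
Apply (3) and (6) for each fixed value of $W$, with $\epsilon=\sqrt{s_j}$, and average over $W$ by Jensen's inequality. We obtain
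$$
-\log\mathbb Eu_j(Z+s_jW)\le(1+b_j)(\psi_j-\phi_j),\qquad b_j=(1+22LC_1)\sqrt{s_j}.
$$
Substituting in (11) and rearranging,
$$
\psi_j\ge\frac1{1+b_j}\,\psi_{j-1}+\frac{b_j}{1+b_j}\,\phi_j .
$$
By (9) we also have $\psi_0\ge\phi_0$. Induction gives $\psi_J\ge\sum_{j=0}^Jw_j\phi_j$, where the $w_j$ are nonnegative, sum to one, and satisfy $w_j\le b_j$ for $j\ge1$.

Now $\phi_j\ge\phi(s_j/3)$, and $\phi$ is nondecreasing and convex in $\log s$. Hence
$$
\psi_J\ge\phi\Big(\prod_{j=0}^J(s_j/3)^{w_j}\Big)\ge\phi(s),\qquad s=\frac1{24m}\,2^{-\frac12\sum_{j=1}^\infty jb_j}.
$$
The series converges, so $s$ is positive and depends only on $L$. By (10), $\phi(s)\le k+\log2$. By (8), $k>1/(10C_1)$. These two facts give (7).

*The general case.* Intersecting $A$ with larger and larger balls removes the assumption of compactness. Next let $M$ and $r$ be arbitrary, and let $\Pi$ be the orthogonal projection onto $\ker M$. For $0<\epsilon<1$ put
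$$
U=M^{1/2}+\epsilon\Pi,\qquad Z'=U^{-1}(Z+\epsilon\Pi\xi'),\qquad A'=U^{-1}(A+\sqrt\epsilon B).
$$
By (R1) and (R3), $Z'$ satisfies (6) with the identity matrix and with $L+1$ in place of $L$. The set $A'$ contains $rB$ and has nonempty interior, so if $r=0$ we may increase $r$ slightly. The case already proved, with its constant $c$ for $L+1$, gives
$$
P(Z\in A)\,P(|\xi'|\le\epsilon^{-1/2})\le P(Z'\in A')\le P(cU\xi\in A+\sqrt\epsilon B).
$$
Let $\epsilon\to0$. Since $A$ is closed, the upper limit of the right side is at most $P(cM^{1/2}\xi\in A)$. ∎

## 3 Optimal Noise for Functions

Let $T$ be any set and $K$ any positive semidefinite kernel on $T$, with RKHS $\mathcal H$ and Gaussian process $G$. As in [14], the space $\mathbb R^T$ carries the $\sigma$-field $\mathcal F$ generated by the cylinder sets.

### 3.1 Measuring the Size of a Function

By a *seminorm* we mean a map $N:\mathbb R^T\to[0,\infty]$ of the form
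$$
N(g)=\sup_{j\ge1}|\ell_j(g)|,
$$
where each $\ell_j$ is a finite linear combination of point evaluations. This covers every seminorm of finitely many evaluations. It also covers the uniform, Hölder and variation norms on a countable subset of $T$.

The norm of any separable Banach space in which $\mathcal H$ is continuously embedded is covered too. Regard the elements of that space as functions on a countable norming subset of the dual ball, and take this subset as $T$.

Fix $d$ and write $\mathbf L g=(\ell_1(g),\dots,\ell_d(g))$. Let $g_j\in\mathcal H$ represent $\ell_j$, and let $M_{ij}=\langle g_i,g_j\rangle_{\mathcal H}$. The restriction of $\mathbf L$ to $\mathcal H$ satisfies $\mathbf L\mathbf L^*=M$, and so
$$
\mathbf LG\sim\mathcal N(0,M),\qquad\{\mathbf Lh:\|h\|_{\mathcal H}\le1\}=M^{1/2}B. \tag{12}
$$
The second identity remains true if $h$ is restricted to the span of the $g_j$.

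### 3.2 Optimality Among Noise Processes

**Definition 3.1.** A random function $Z$ on $T$ is a *valid noise* for $\mathcal H$ if
$$
P(Z+h\in E)\le e^\alpha P(Z\in E)+\beta
$$
whenever $0<\alpha\le1$, $0<\beta<1$, $\|h\|_{\mathcal H}\le\alpha/c(\beta)$ and $E\in\mathcal F$.

This says exactly that the theorem of [14] holds, for every family $\{f_D\}$, with $Z$ in place of $G$. No symmetry, moments or regularity are assumed. We first translate validity into a bound on $\mathsf R$, by expressing $I_\lambda$ through the privacy profile as in [4].

**Lemma 3.2.** *If $Z$ is valid and $t=\|h\|_{\mathcal H}$, then $\mathsf R(Z,Z+h)\le816(t+t^2)$.*

*Proof.* Suppose that $0<t\le1$. Given $a>0$, let $k=\lceil a\rceil$ and $\beta=2e^{-a^2/(2t^2)}$. If $\beta<1$, apply the definition $k$ times, with shift $h/k$ and $\alpha=a/k$. Since $k\le e^a$, this gives
$$
P(Z+h\in E)\le e^aP(Z\in E)+2e^{2a-a^2/(2t^2)}.
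$$
The bound is trivial if $\beta\ge1$. It also holds with $Z$ and $Z+h$ exchanged.

Letting $a\to\infty$ shows that the two laws are mutually absolutely continuous. Let $\Lambda$ be the density of either with respect to the other, and take expectations under the latter. Then $\mathbb E(\Lambda-e^a)_+$ and $\mathbb E(1-e^a\Lambda)_+$ are at most $2e^{2a-a^2/(2t^2)}$. Taylor's formula for $x^\lambda$ at $x=1$ gives
$$
\begin{aligned}
\mathbb E\Lambda^\lambda&=1+\lambda(\lambda-1)\int_0^\infty\Big[e^{(\lambda-1)a}\,\mathbb E(\Lambda-e^a)_++e^{-\lambda a}\,\mathbb E(1-e^a\Lambda)_+\Big]da\\
&\le1+4\sqrt{2\pi}\,\lambda(\lambda-1)\,t\,e^{(\lambda+1)^2t^2/2}.
\end{aligned}
$$
Put $y=\lambda(\lambda-1)t$. Since $(\lambda+1)^2/2\le3+2\lambda(\lambda-1)$, the right side is at most $1+202ye^{2y}\le e^{204y}$. Thus $\mathsf R(Z,Z+h)\le204t$. For $t>1$, use (R2) with $\lceil t\rceil\le2t$ steps. ∎

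We now come to the main theorem.

**Theorem 3.3.** *There is a universal constant $c_0>0$ such that, for every kernel $K$, every valid noise $Z$, every seminorm $N$ and every $t\ge0$,*
$$
P\big(N(Z)\le t\big)\le P\big(c_0N(G)\le t\big).
$$
*Since $G$ is itself valid by [14], both inequalities in (2) hold.*

*Proof.* By Lemma 3.2, (R1) and (12), the vector $\mathbf LZ$ satisfies (6) with $r=0$ and $L=816$. Let $c_0=c_{816}$. Proposition 2.6 with $A=[-t,t]^d$ gives
$$
P(N(Z)\le t)\le P(\mathbf LZ\in A)\le P\Big(c_0\max_{j\le d}|\ell_j(G)|\le t\Big).
$$
As $d\to\infty$, the events on the right decrease to $\{c_0N(G)\le t\}$. ∎

Integrating over levels gives $\mathbb E\,w(Z)\ge\mathbb E\,w(c_0G)$ for every loss $w\ge0$ whose nonempty sublevel sets are unit balls of seminorms. The loss need not be convex.

**Remark 3.4.** If $Z$ were $G$ plus independent noise, the theorem would be Anderson's inequality. Valid noise need not have this form. Let $\mathcal H$ be separable with orthonormal basis $e_j$, and let $Z=2\sum_j\zeta_je_j$ with independent standard Laplace variables $\zeta_j$. By [7], $(\alpha,0)$-privacy implies $\alpha^2/2$-zCDP, so $\mathsf R(Z,Z+h)\le\|h\|_{\mathcal H}^2/8$. Also by [7], $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\beta)},\beta)$-privacy. It follows that $Z$ is valid. When $T$ is one point, its density is not smooth, so it has no Gaussian component.

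### 3.3 Optimality Among All Algorithms

We now let the algorithm use the whole database in any way, and we ask for concentrated privacy at a single level $\rho$. Let the records $d_1,\dots,d_n$ be functions in the unit ball of $\mathcal H$, and let
$$
f_D=\frac1n\sum_{i=1}^nd_i,\qquad\Delta_n=\frac2n .
$$
By the Cameron–Martin formula, which is (R3) for processes, the release $f_D+\Delta_nG/\sqrt{2\rho}$ is $\rho$-zCDP. Put $\omega=\sup\{N(h):\|h\|_{\mathcal H}\le1\}$. Then $\omega\Delta_n$ is the largest effect of one record, as measured by $N$.

**Theorem 3.5.** *For every kernel and every seminorm $N$ there are distributions $\pi_n$ on databases of size $n$ with the following property. Let $0<\rho\le1$, and for each $n$ let $\tilde f_D$ be any $\rho$-zCDP release. If $D$ is drawn from $\pi_n$, then for every finite $t\ge\omega$,*
$$
\limsup_{n\to\infty}P\big(N(\tilde f_D-f_D)\le t\Delta_n\big)\le P\big(c_0N(G)/\sqrt\rho\le t\big).
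$$

*Proof.* We reduce to additive noise by averaging over databases. This is the Hunt–Stein device, used for privacy in [5].

Let $h_1,h_2,\dots$ be dense in the unit ball of the closed span of all the $g_j$, and let $q=\lfloor\sqrt n\rfloor$. For $v\in\{0,\dots,q\}^q$, let $D(v)$ consist of $q$ blocks of $q$ records, followed by zeros. Block $j$ has $v_j$ copies of $h_j$ and then $q-v_j$ copies of $-h_j$. Let $\pi_n$ be the law of $D(v)$ for $v$ uniform on $\{0,\dots,q-1\}^q$.

Fix $d$ and let $A=[-t,t]^d$. Let $P_v$ be the law of $\mathbf L(\tilde f_{D(v)}-f_{D(v)})/\Delta_n$, and let $\nu_n$ be the average of $P_v$ over the random $v$. Write $\tau_y$ for translation by $y$.

Increasing $v_j$ by one changes one record and adds $\Delta_nh_j$ to $f_D$. With $y=\mathbf Lh_j$, privacy therefore gives $\mathsf R(\tau_yP_{v+e_j},P_v)\le\rho$. By (R4),
$$
\mathsf R(\tau_y\nu_{n,j},\nu_n)\le\rho,
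$$
where $\nu_{n,j}$ is the average of $P_{v+e_j}$. The total variation distance between $\nu_{n,j}$ and $\nu_n$ is at most $1/q$.

Choose a subsequence along which $\nu_n(A)$ tends to its upper limit and $\nu_n$ converges weakly to some $\nu$ on the one point compactification of $\mathbb R^d$. Since $A$ is compact, $\nu(A)\ge\limsup_n\nu_n(A)$. Translations act continuously on this space and fix the point at infinity. By (R4), $\mathsf R(\tau_y\nu,\nu)\le\rho$ for each $y=\mathbf Lh_j$. By density and (R4) again, this holds for all $y\in M^{1/2}B$.

Let $\theta$ be the mass of $\nu$ at infinity. Replace this atom by the measure $\theta\,\mathcal N(0,M/(2\rho))$, and let $Z$ have the resulting law on $\mathbb R^d$. Then $P(Z\in A)\ge\nu(A)$.

Put $x=e^{\lambda(\lambda-1)\rho}$. The restriction of $\nu$ to $\mathbb R^d$ contributes at most $x-\theta$ to $I_\lambda$, in either order of the arguments. The Gaussian part contributes at most $\theta x$. By (R4), $I_\lambda$ is subadditive, and $x-\theta+\theta x\le x^2$. So $\mathsf R(Z,Z+y)\le2\rho$ for all $y\in M^{1/2}B$.

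Finally let $r=\sqrt\rho$. By (R2),
$$
\mathsf R(rZ,\,rZ+M^{1/2}h)\le2r^2\lceil|h|/r\rceil^2\le4(r+|h|^2).
$$
Since $t\ge\omega$, the set $rA$ contains $rM^{1/2}B$. Proposition 2.6 gives $P(Z\in A)\le P(c_0\mathbf LG\in rA)$. Now let $d\to\infty$. ∎

**Corollary 3.6.** *Let $0<\rho\le1$, and let $\mathcal R_n$ be the infimum of $\sup_D\mathbb EN(\tilde f_D-f_D)$ over all $\rho$-zCDP releases. There is a universal $c_1>0$ such that, for every kernel and every seminorm,*
$$
c_1\frac{\mathbb EN(G)}{\sqrt\rho}\le\liminf_{n\to\infty}\frac{\mathcal R_n}{\Delta_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n}{\Delta_n}\le\frac{\mathbb EN(G)}{\sqrt{2\rho}}.
$$

*Proof.* The Gaussian release gives the upper bound. For the lower bound, monotone convergence lets us assume that $N$ involves finitely many $\ell_j$. Let $X=c_0N(G)/\sqrt\rho$. Integrating Theorem 3.5 over $t\ge\omega$ and using Fatou's lemma, we find
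$$
\liminf_n\mathcal R_n/\Delta_n\ge\mathbb E(X-\omega)_+.
$$
Some $\ell_j(G)$ has variance $\omega^2$, so $\mathbb E(X-\omega)_+\ge a\omega$ with $a=\mathbb E(c_0|\xi_1|-1)_+>0$. Hence
$$
\mathbb EX\le\omega+\mathbb E(X-\omega)_+\le(1+1/a)\,\mathbb E(X-\omega)_+ ,
$$
and we may take $c_1=c_0a/(1+a)$. ∎

## 4 Examples

The theorems turn known facts about Gaussian processes into facts about all private noise.

### 4.1 Uniform Error

Let $T$ be countable and $N(g)=\sup_x|g(x)|$. By Theorem 3.3, every quantile of $N(Z)$ is at least $c_0$ times the same quantile of $N(G)$. So no valid noise narrows the uniform confidence band around the release by more than a constant factor, at any level of coverage.

Let $d_K(x,y)=\|K(x,\cdot)-K(y,\cdot)\|_{\mathcal H}$, and let $\gamma_2$ be Talagrand's chaining functional. The majorizing measure theorem [25] says that $\mathbb E\sup_xG(x)$ and $\gamma_2(T,d_K)$ agree up to universal constants. Suppose that $G$ is bounded. Corollary 3.6 then determines the minimax uniform error for a functional mean: for all large $n$,
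$$
\mathcal R_n\asymp\frac1{n\sqrt\rho}\Big(\sup_x\sqrt{K(x,x)}+\gamma_2(T,d_K)\Big),
$$
with universal implied constants.

Lower bounds based on variances, such as those of [11, 22], detect only the first term. Packing at one scale $\epsilon$ detects $\epsilon\sqrt{H(\epsilon)}$, where $H$ is the metric entropy of $(T,d_K)$. Both can fall short by an unbounded factor. For instance, let
$$
T=\prod_{j=1}^J\{1,\dots,2^{4^j}\},\qquad G(x)=\sum_{j=1}^J2^{-j}\xi_{x_1,\dots,x_j},
$$
with independent standard normal coefficients. The variances and $\sup_\epsilon\epsilon\sqrt{H(\epsilon)}$ are bounded uniformly in $J$. Choosing $x_1,x_2,\dots$ greedily shows that $\mathbb E\sup_xG(x)$ is at least a constant times $J$.

### 4.2 Continuous Releases

**Proposition 4.1.** *Let $T$ be a compact metric space. A valid noise with continuous paths exists if and only if $G$ has a continuous version.*

*Proof.* A continuous version of $G$ is valid. Conversely, let $Z$ be valid and continuous, let $T_0$ be countable and dense, and let $\epsilon>0$. For sufficiently small $\delta_1,\delta_2,\dots>0$, the seminorm
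$$
N(g)=\sup_i\,\sup\big\{2^i|g(x)-g(y)|:\ x,y\in T_0,\ \operatorname{dist}(x,y)\le\delta_i\big\}
$$
satisfies $P(N(Z)\le1)\ge1-\epsilon$. Theorem 3.3 gives $P(N(G)<\infty)\ge1-\epsilon$. So $G$ is almost surely uniformly continuous on $T_0$. The same holds on $T_0\cup\{x\}$ for each $x$, and therefore the continuous extension from $T_0$ is a version of $G$. ∎

### 4.3 A Sobolev Space

The kernel $K(x,y)=e^{-\gamma|x-y|}$ on $[0,1]$ has the Sobolev space $H^1$ as its RKHS, and $G$ is the Ornstein–Uhlenbeck process. It is observed in [14] that the resulting release is rough. No valid noise avoids this.

Let $N$ be the Hölder seminorm of exponent $1/2$ over the rationals. Lévy's modulus of continuity gives $N(G)=\infty$ almost surely. By Theorem 3.3, $N(Z)=\infty$ almost surely for every valid $Z$. Every $f_D\in H^1$ has $N(f_D)<\infty$, so the release loses this smoothness with probability one.

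The Ornstein–Uhlenbeck small ball estimate transfers in the same way. There is $a_\gamma>0$ such that, for every valid $Z$ and all sufficiently small $\epsilon$,
$$
P\Big(\sup_{x\in\mathbb Q\cap[0,1]}|Z(x)|\le\epsilon\Big)\le e^{-a_\gamma/\epsilon^2}.
$$

## 5 Conclusion

Among all processes that deliver the guarantee of [14], the Gaussian process is stochastically the smallest in every seminorm, up to a universal change of scale. For functional means under concentrated privacy, the same holds asymptotically against all algorithms, at error levels above the effect of one record.

Several questions remain. Our constant $c_0$ is very small, and we do not know its best value. Theorem 3.5 does not say how large $n$ must be. Finally, the lower bounds use the whole RKHS ball. A statistic whose adjacent differences fill only a small part of that ball may admit less noise.

## 6 Appendix

**Proof of Lemma 2.3.** The density $g$ of $Y$ is smooth and positive, and $S=\mathbb E[\xi\mid Y]$. Fix a unit vector $\theta$ and write $S_\theta=\langle S,\theta\rangle$. Then $\mathbb ES=0$ and $\|S_\theta\|_p\le\sqrt p$ for all $p\ge1$.

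We show that for every $0<\epsilon<1$ there is an $m$, depending only on $b$ and $\epsilon$, such that
$$
\|S_\theta\|_p\le\epsilon\sqrt p\quad\text{for all }p\ge1. \tag{13}
$$
Markov's inequality then gives $P(|S_\theta|>\sqrt e\,\epsilon x)\le2e^{-x^2/2}$ for all $x\ge0$. The lemma follows from (G5) when $\epsilon$ is a small enough multiple of $\eta$.

*Large $p$.* The function $\log g(y)+|y|^2/2$ is the logarithm of a Laplace transform, so it is convex. For a positive integer $k\le m$, this gives
$$
kS_\theta-\frac{k^2}2\le\log\frac{g(Y-k\theta)}{g(Y)}.
$$
The ratio is the density of the law of $Y+k\theta$ with respect to that of $Y$. Shifting $k$ of the summands $Z_i$ by $\theta$ each and using (R1), we have $\mathsf R(Y,Y+k\theta)\le kb$. Hence
$$
\mathbb E\exp\{\lambda k(S_\theta-k/2)\}\le e^{\lambda^2kb}
$$
for $\lambda>1$. The same bound holds for $0\le\lambda\le1$ by Jensen's inequality.

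Chernoff's bound, applied to $\theta$ and to $-\theta$, gives $P(|S_\theta|>k/2+x)\le2e^{-kx^2/(4b)}$. So, for a universal $C$,
$$
\|S_\theta\|_p\le k/2+C\sqrt{bp/k}.
$$
Fix $k$ with $C\sqrt{b/k}\le\epsilon/2$. Then (13) holds for all $m\ge k$ and all $p\ge p_0=(k/\epsilon)^2$.

*Small $p$.* Let $u$ be measurable with $|u|\le1$, and put $F(t)=\mathbb Eu(Y+t\theta)$. Then
$$
F'(0)=\mathbb E[u(Y)S_\theta],\qquad|F''|\le\mathbb E|\xi_1^2-1|\le2.
$$
For $0\le t\le1$, let $\Lambda$ be the density of the law of $Z+t\theta$ with respect to that of $Z$. The variable $\Lambda(Z)$ has mean one and variance at most $e^{2b}$. The shift may be assigned to any one of the $m$ summands, so
$$
|F(t)-F(0)|=\Big|\mathbb E\Big[u(Y)\,\frac1m\sum_{i=1}^m\big(\Lambda(Z_i)-1\big)\Big]\Big|\le a:=\frac{e^b}{\sqrt m}.
$$
Take $m$ large enough that $a\le1$. Taylor's formula at $t=\sqrt a$ gives $|F'(0)|\le2\sqrt a$. Choosing $u(Y)=\operatorname{sign}S_\theta$, we get $\mathbb E|S_\theta|\le2\sqrt a$. By the Cauchy–Schwarz inequality,
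$$
\mathbb E|S_\theta|^p\le\big(\mathbb E|S_\theta|\big)^{1/2}\big(\mathbb E|S_\theta|^{2p-1}\big)^{1/2}\le(2\sqrt a)^{1/2}(2p)^{p/2}.
$$
Increase $m$ until $(2\sqrt a)^{1/2}\le(\epsilon/\sqrt2)^{p_0}$. Then (13) holds for $1\le p\le p_0$ as well. ∎

## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
2. J. Awan and A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343.
3. K. Bairaktari, M. E. Dahl and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
4. B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*, 2018.
5. A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
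6. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.
7. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
8. D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214, 2004.
9. Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.
10. J. Dong, W. J. Su and L. Zhang. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.
11. A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
12. A. M. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.* 20, 1970.
13. Q. Geng, W. Ding, R. Guo and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. *AISTATS*, 2020.
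14. R. Hall, A. Rinaldo and L. Wasserman. Differential privacy for functions and functional data. *J. Mach. Learn. Res.* 14, 2013. Numbering follows arXiv:1203.2570.
15. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
16. C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
17. H. Lin and M. Reimherr. Pure differential privacy for functional summaries with a Laplace-like process. *J. Mach. Learn. Res.* 25, 2024.
18. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
19. I. Mironov. Rényi differential privacy. *CSF*, 2017.
20. A. Mirshani, M. Reimherr and A. Slavković. Formal privacy for functional data with Gaussian perturbations. *ICML*, 2019.
21. A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
22. A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
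23. M. Reimherr and J. Awan. Elliptical perturbations for differential privacy. *NeurIPS*, 2019.
24. A. Song and M. Talagrand. A very short proof of the subgaussian convex-order comparison theorem. arXiv:2610.07876.
25. M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159, 1987.
26. T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60, 2014.
27. R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
28. Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
29. R. Latała and K. Oleszkiewicz. Small ball probability estimates in terms of width. *Studia Math.* 169, 2005.
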